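\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sample-efficient classical shadows from mutually unbiased bases and one ancilla qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows drawn uniformly from a complete set of mutually unbiased bases (MUBs) can require exponentially many samples in the number of qubits $n$, even for fidelity estimation. We show that one ancilla qubit removes this cost. Prepare the ancilla in a fixed state that commutes with none of $X,Y,Z$, and sample the stabilizer MUBs on $n+1$ qubits uniformly. For every unknown state, any $M$ observables of squared Hilbert--Schmidt norm at most $B$ can then be predicted to error $\epsilon$, with failure probability $\delta$, from $O(B^{3/2}\epsilon^{-3}\log(M/\delta))$ samples. The estimator has a controlled bias and is obtained from a semidefinite program of size exponential in $n$. Without an ancilla, a random Clifford gate on $\lceil\log_2(B/\epsilon^2)\rceil+8$ fixed qubits, together with clipping of the usual estimator, gives the rate $O(B\epsilon^{-2}\log(M/\delta))$ of global Clifford shadows. For the standard MUBs this number of qubits is optimal up to an additive constant. Both upper bounds extend to every projective 2-design, the first if a random Pauli gate is applied to the ancilla. In that generality the factor $B^{3/2}\epsilon^{-3}$ is optimal.
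\end{abstract}

\maketitle

\section{Introduction}

Many experiments ask for a list of expectation values $\tr(O\sigma)$ and do not need the full density matrix $\sigma$ \cite{aaronson}. Classical shadow tomography \cite{huang} supplies such values from randomized measurements made before the observables are chosen. With a random $n$-qubit Clifford circuit, $O(B\epsilon^{-2}\log M)$ samples predict $M$ observables with $\tr(O^2)\le B$ to error $\epsilon$. The proof uses the second moment of the ensemble to compute the mean of the estimator, and the third moment to bound its variance.

A complete set of $2^n+1$ mutually unbiased bases (MUBs) is the smallest family of bases with the correct second moment \cite{wootters,klappenecker}, and it has simple circuits \cite{wangwu}. Wang and Cui \cite{wangcui} and Zhang, Liu and Zhou \cite{zhang} studied it as a shadow ensemble and found that the variance can be of order $2^n$. Ref.~\cite{wangcui} obtains polynomial variance for approximately MUBs-average (AMA) observables and, with biased sampling, for MUBs-sparse ones. It asks for a scheme that handles the remaining observables.

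The difficulty lies in the data, so a better estimator cannot remove it. Two vectors of one basis give identical statistics in all the other bases. This weakness of 2-designs is well known in state discrimination \cite{ambainis,matthews}. Existing remedies enlarge the ensemble on all $n$ qubits, for example to equatorial stabilizer measurements \cite{park}. Yang, Chen and Zhu showed that $\Theta(4^n)$ bases are necessary and sufficient for a worst-case optimal shadow norm \cite{ycz}. The closest result to ours is due to Yang and Zhu \cite{yangzhu}. They follow any 2-design made of bases with a measurement of randomly paired basis vectors, and obtain an unbiased estimator of variance at most $3\tr(O^2)$. This adds a random circuit on up to $n$ qubits and multiplies the number of settings by $2(2^n-1)$.

In this work, we show that it is enough to act on a number of qubits independent of $n$, provided that a bias below the target accuracy is allowed. Theorem~\ref{thm:one} runs the uniform MUBs protocol on $\sigma\otimes\tau$, where $\tau$ is a fixed state of one qubit. If $\tau$ commutes with none of $X,Y,Z$, all observables of bounded Hilbert--Schmidt norm can be predicted on all states from a number of samples independent of $n$. For every other $\tau$ the worst-case cost stays exponential. The proof applies to arbitrary 2-designs when the ancilla is Pauli-randomized, and Theorem~\ref{thm:lower} shows that the resulting rate is optimal in that class. Theorem~\ref{thm:clip} uses no ancilla. It recovers the Clifford rate with a random gate on about $\log_2(B/\epsilon^2)$ qubits and an estimator in closed form. Thus, as far as sample complexity at a given accuracy is concerned, the global ensemble needs only two correct moments.

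Several ingredients have precedents. Ref.~\cite{zhang} noticed that MUBs are well suited to certain off-diagonal observables. The use of redundancy to obtain bounded expansion coefficients follows the idea of Kashin representations \cite{lyubarskii}. Optimized estimators \cite{caprotti} and biased estimators \cite{cai} have both been used for shadows. Improvements by a size-independent number of gates are known when the starting ensemble is the full Clifford group \cite{haferkamp,mao}. Our main new step is Proposition~\ref{prop:key}, in which an operator inequality takes the place of a bound on the third moment.

\section{MUBs classical shadow tomography with one ancilla qubit}

Let $d=2^n$, and write $O_0=O-\tr(O)I/d$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The measured space has dimension $D$, with $D=2d$ in this section. For an operator $A$ and a unit vector $e$ in this space, put
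\begin{equation}
s_A(e)=D\langle e|A|e\rangle,\qquad \kappa=\frac{D}{D+1}.
\end{equation}
We always have $D\ge4$, so $\kappa\ge4/5$.

\begin{definition}[2-design measurement]
A probability distribution of unit vectors $e$, taken up to phase, is a 2-design if
\begin{equation}\label{eq:design}
\E[s_As_{A'}]=\kappa\,[\tr(AA')+\tr(A)\tr(A')]
\end{equation}
for all Hermitian $A,A'$. On a state $\rho$, the associated measurement returns $e$ with density $s_\rho(e)$ relative to this distribution.
\end{definition}

Equation~\eqref{eq:design} implies
\begin{equation}\label{eq:meanvar}
\E\, s_A=\tr A,\qquad \E(s_A-\tr A)^2\le\kappa\|A\|_2^2 .
\end{equation}
The plain symbol $\E$ averages over the design and over any random gates. The symbols $\E_\sigma$ and $\Var_\sigma$ refer to the experiment performed on $\sigma$.

The uniform distribution on the vectors of $D+1$ MUBs is a 2-design \cite{klappenecker}. Its measurement consists of choosing one of the bases uniformly and measuring in it. We speak of \emph{stabilizer MUBs} when each basis diagonalizes a maximal commuting group of Pauli operators. The \emph{standard MUBs} of Refs.~\cite{wangwu,wangcui} are of this kind and include the computational basis. A complete set of stabilizer MUBs has two properties.
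\begin{itemize}
\item[(P1)] Each Pauli operator permutes the vectors of each basis, up to phases.
\item[(P2)] Each nonidentity Pauli operator is diagonal in exactly one of the bases.
\end{itemize}
For (P2), note that a traceless operator diagonal in one basis has zero diagonal in the others, and that $(D+1)(D-1)=D^2-1$.

\begin{definition}[Tilt]
The tilt $\theta$ of a qubit state $\tau=(I+\theta_1X+\theta_2Y+\theta_3Z)/2$ is the second largest of $|\theta_1|,|\theta_2|,|\theta_3|$.
\end{definition}

The tilt vanishes exactly when $\tau$ commutes with $X$, $Y$ or $Z$. The state $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$ has $\theta=1/\sqrt2$. We name the ancilla axes so that $|\theta_1|,|\theta_2|\ge\theta$.

\subsection{Procedure}

Fix $\tau$ with $\theta>0$. In the first step, we measure $\sigma\otimes\tau$ in a uniformly chosen basis from a complete set of stabilizer MUBs on $n+1$ qubits. We then draw $g\in\{I,X,Y,Z\}$ uniformly on the classical computer and replace the outcome $e$ by $(I\otimes g)e$. The resulting pair $(g,e)$ is the snapshot. By (P1), its density is
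\begin{equation}\label{eq:density}
p(g,e)=s_{\sigma\otimes g\tau g}(e).
\end{equation}
For an arbitrary 2-design, the same density is obtained by applying $g$ to the ancilla before the measurement.

The second step begins when an observable $O$ is given. For a Hermitian $n$-qubit operator $A$, define
\begin{equation}
v_A(e)=\big(s_{A\otimes X}(e),\,s_{A\otimes Y}(e)\big)\in\mathbb R^2 .
\end{equation}
For a function $f=(f_1,f_2)$ of the outcome $e$, let $\Phi(f)$ be the Hermitian operator determined by
\begin{equation}\label{eq:phi}
\tr[\Phi(f)A]=\E[f\cdot v_A]\quad\text{for all Hermitian }A .
\end{equation}
Choose a relative bias $0<\eta\le1$, set $b=\|O_0\|_2$, and find $f$ such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
\|\Phi(f)-O_0\|_\infty\le\eta b,\\
\E|f|^2\le\frac{b^2}{\kappa},\qquad \sup_e|f(e)|\le\frac{2b}{\kappa\eta}.
\end{gathered}
\end{equation}
For MUBs this is a semidefinite feasibility problem. Appendix~\ref{app:rec} shows that it always has a solution. With signs $\alpha,\beta$ defined by $gXg=\alpha X$ and $gYg=\beta Y$, the estimator is
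\begin{equation}\label{eq:est}
\hat o=\frac{\tr O}{d}+\frac{2\alpha f_1(e)}{\theta_1}+\frac{2\beta f_2(e)}{\theta_2}.
\end{equation}
The prediction is the mean of $\hat o$ over $N$ snapshots. The measurements depend on neither $O$ nor $\eta$.

\subsection{Performance}

The usual MUBs estimator fails when almost all the mean square of $s_{O_0}$ comes from a few very large values. For $v_A$, a fixed fraction of the mean square survives truncation.

\begin{proposition}\label{prop:key}
For every 2-design on $n+1$ qubits and every Hermitian $n$-qubit operator $A$,
\begin{equation}\label{eq:key}
\E\big[\,|v_A|\min\{|v_A|,\,2\|A\|_1\}\big]\ge\kappa\|A\|_2^2 .
\end{equation}
\end{proposition}

\begin{proof}
The operators $A\otimes X$ and $A\otimes Y$ are traceless, so Eq.~\eqref{eq:design} gives $\E|v_A|^2=4\kappa\|A\|_2^2$. For every angle $\varphi$,
\begin{equation*}
A\otimes(X\cos\varphi+Y\sin\varphi)\le|A|\otimes I .
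\end{equation*}
Hence $|v_A|\le w$ pointwise, where $w=s_{|A|\otimes I}$. By Eq.~\eqref{eq:meanvar}, $w$ has mean $2\|A\|_1$ and variance at most $2\kappa\|A\|_2^2$.

Let $u=\min\{|v_A|,2\|A\|_1\}$. Then $0\le|v_A|-u\le|w-\E w|$, and therefore
\begin{equation*}
2\,\E[u|v_A|]\ge\E|v_A|^2-\E(|v_A|-u)^2\ge2\kappa\|A\|_2^2 .\qedhere
\end{equation*}
\end{proof}

The ancilla provides two orthogonal copies of $A$, and a single positive operator dominates both. That operator has only enough variance to hide one of the copies in rare outcomes.

\begin{theorem}\label{thm:one}
Let $n\ge1$, and let $\tau$ have tilt $\theta>0$. Take snapshots with density \eqref{eq:density}, either from complete stabilizer MUBs with the fixed ancilla $\tau$, or from any 2-design with the ancilla $g\tau g$. For every observable $O$, every $0<\eta\le1$ and every state $\sigma$, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:thm1}
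\begin{gathered}
|\E_\sigma\hat o-\tr(O\sigma)|\le\eta\|O_0\|_2,\\
\Var_\sigma\hat o\le\frac{25}{\theta^2\eta}\tr(O_0^2).
\end{gathered}
\end{equation}
If $0<\epsilon\le\sqrt B$ and
\begin{equation}\label{eq:N1}
N\ge\frac{450\,B^{3/2}}{\theta^2\epsilon^3}\ln\frac{2M}{\delta},
\end{equation}
then $N$ snapshots predict any $M$ observables with $\tr(O_0^2)\le B$ to error $\epsilon$, simultaneously with probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:var} contains the proof. The ancilla does not make the state AMA. For example, $|0\cdots0\rangle\otimes|T\rangle$ has overlap $1/2$ with a computational basis vector, and the usual fidelity estimator for it still has exponential variance.

As an example, take the standard MUBs, $\tau=|T\rangle\langle T|$ and $O=|\text{GHZ}\rangle\langle\text{GHZ}|$. This is the observable with which Ref.~\cite{wangcui} illustrates exponential variance. Here an estimator can be written down directly. By Eq.~\eqref{eq:design}, $f=v_O/(4\kappa)$ satisfies $\Phi(f)=O$. The vector $v_O$ vanishes on the computational basis, and on the other bases $|v_O|\le2\sum_{x,y}|O_{xy}|=4$. With this $f$, the last two terms of Eq.~\eqref{eq:est} form an unbiased fidelity estimator of absolute value at most $5$, for every $n$.

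Proposition~\ref{prop:key} also bounds the ability of the measurement to distinguish states.

\begin{corollary}\label{cor:tv}
In the setting of Theorem~\ref{thm:one}, the snapshot distributions of two states $\sigma\ne\sigma'$ have total variation distance at least
\begin{equation}
\frac{\theta}{15}\,\frac{\|\sigma-\sigma'\|_2^2}{\|\sigma-\sigma'\|_1}.
\end{equation}
For pure states this equals $\theta/15$ times their trace distance.
\end{corollary}

The proof is in Appendix~\ref{app:var}. Without the ancilla, the guaranteed fraction is only of order $1/d$ \cite{matthews}. A bound of the above form was known for full Clifford orbits, where it was derived from their fourth moments \cite{kueng}.

The condition on the ancilla cannot be weakened.

\begin{proposition}\label{prop:notilt}
Measure $\sigma\otimes\tau$ with uniformly sampled complete stabilizer MUBs, where $\tau$ has tilt zero. There is a pure state $\phi$ such that any procedure that predicts $\langle\phi|\sigma|\phi\rangle$ to error below $1/2$, with probability at least $2/3$ for every $\sigma$, needs $N\ge(2^{n+1}+1)/3$.
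\end{proposition}

\begin{proof}
Let $\tau$ commute with $h\in\{X,Y,Z\}$. By (P2), $I\otimes h$ is diagonal in one of the bases, say $\mathcal B$. Its vectors have the form $|\phi\rangle\otimes|\pm\rangle$, where $|\pm\rangle$ are the eigenvectors of $h$. By (P1), each $\phi$ occurs with both signs. So there are orthogonal states $\phi,\phi'$ for which $|\phi\rangle\langle\phi|\otimes\tau$ and $|\phi'\rangle\langle\phi'|\otimes\tau$ are diagonal in $\mathcal B$. Both give uniform outcomes in every other basis. Their $N$-sample distributions thus have total variation distance at most $N/(D+1)$. A successful procedure requires this distance to be at least $1/3$.
\end{proof}

\begin{remark}
For $n\ge2$, a system qubit can serve as the ancilla. Measure the last qubit in a random Pauli basis, with outcome vector $|t\rangle$, and reset it to $\tau$. Let $\sigma_t$ be the conditional state of the other qubits, and put $O_t=\tr_n[O_0(I\otimes(3|t\rangle\langle t|-I))]$. The average of $\tr(O_t\sigma_t)$ is $\tr(O_0\sigma)$, and $\|O_t\|_2\le\sqrt5\|O_0\|_2$. Applying Eq.~\eqref{eq:est} to $O_t$ gives Eq.~\eqref{eq:N1} with $5B$ in place of $B$, using the $n$-qubit MUBs.
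\end{remark}

Equation~\eqref{eq:N1} exceeds the Clifford rate by a factor of order $\sqrt B/\epsilon$. For general 2-designs this loss is unavoidable.

\begin{theorem}\label{thm:lower}
Let $B/\epsilon^2\ge128$ and $n=\lfloor\log_2(B/\epsilon^2)\rfloor-2$. There are a 2-design on $n+1$ qubits and a traceless $n$-qubit observable $O$ with $\tr(O^2)=B$ that have the following property. Any procedure that applies this measurement to $\sigma\otimes\tau$ and predicts $\tr(O\sigma)$ to error $\epsilon$, with probability at least $2/3$ for every $\sigma$, needs
\begin{equation}
N\ge10^{-5}B^{3/2}\epsilon^{-3}.
\end{equation}
This holds even if the qubit state $\tau$ is chosen adaptively in each round.
\end{theorem}

The design is constructed in Appendix~\ref{app:lower}. It is a continuous distribution, so the theorem leaves open a better rate for MUBs themselves.

\section{Clipped-MUBs classical shadow tomography}

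We now drop the ancilla, so that $D=d$. Fix $k$ with $2\le k\le n$, and put $K=2^k$. In each round, apply a uniformly random Clifford gate $C$ to the first $k$ qubits, and then perform the $n$-qubit MUBs measurement. The usual estimate of $\tr(O_0\sigma)$ is
\begin{equation}\label{eq:raw}
o(C,e)=(d+1)\langle e|CO_0C^\dagger|e\rangle .
\end{equation}
We clip it at the level $L=\sqrt K\,\|O_0\|_2$ and use
\begin{equation}\label{eq:clip}
\hat o=\frac{\tr O}{d}+\max\{-L,\min\{L,o(C,e)\}\}.
\end{equation}

\begin{theorem}\label{thm:clip}
Let $2\le k\le n$. For any 2-design measurement on $n$ qubits, any observable $O$ and any state $\sigma$, the estimator \eqref{eq:clip} satisfies
\begin{equation}\label{eq:thm3}
\begin{gathered}
|\E_\sigma\hat o-\tr(O\sigma)|\le8\cdot2^{-k/2}\|O_0\|_2,\\
\Var_\sigma\hat o\le21\tr(O_0^2).
\end{gathered}
\end{equation}
Suppose also that $0<\epsilon\le\sqrt B$ and $k\ge\log_2(B/\epsilon^2)+8$. Then the median of means predicts any $M$ observables with $\tr(O_0^2)\le B$ to error $\epsilon$, simultaneously with probability at least $1-\delta$, from
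\begin{equation}
N=O\big(B\epsilon^{-2}\ln(2M/\delta)\big)
\end{equation}
snapshots.
\end{theorem}

The proof, in Appendix~\ref{app:var}, has two parts. First, the average of $C\sigma C^\dagger$ has purity at most $1/K$, so its outcome density is close to $1$ in mean square. Second, on the outcomes where this density is at most $2$, the third moment of the small gate $C$ controls the variance. The other outcomes contribute only $O(K^{-1/2}\|O_0\|_2)$ to the mean, so clipping them causes little bias.

The size of the gate is optimal up to an additive constant.

\begin{proposition}\label{prop:threshold}
Use a uniformly sampled complete set of MUBs that contains the computational basis. Allow arbitrary, adaptively chosen unitaries on the first $k<n$ qubits before each measurement. If $k<\log_2(B/\epsilon^2)-1$, there is a traceless $O$ with $\tr(O^2)=B$ whose prediction to error $\epsilon$, with probability at least $2/3$ for every state, needs $N\ge(2^n+1)/3$.
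\end{proposition}

\begin{proof}
Take two computational basis states $|x_1\rangle,|x_2\rangle$ of the last $n-k$ qubits, and let $\sigma_i=(I/K)\otimes|x_i\rangle\langle x_i|$. The allowed unitaries fix both states, and both give uniform outcomes outside the computational basis. Choose $O$ proportional to $\sigma_1-\sigma_2$. Its two expectation values differ by $\sqrt{2B/K}>2\epsilon$. As in Proposition~\ref{prop:notilt}, telling the states apart requires $N/(d+1)\ge1/3$.
\end{proof}

For the standard MUBs, the worst-case cost of one prediction therefore falls from at least $2^n/3$ to $O(B/\epsilon^2)$ as $k$ crosses a window of constant width at $\log_2(B/\epsilon^2)$.

\section{Comparison with random Clifford measurements}

Global Clifford shadows \cite{huang} and the pair protocol of Ref.~\cite{yangzhu} are unbiased and have variance at most $3\tr(O_0^2)$. Our estimators are biased and our constants are larger. In exchange, the only global operation is the MUBs circuit.

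\paragraph{Experiment implementation}

\begin{itemize}
\item Sampling process. Theorem~\ref{thm:one} uses $2^{n+1}+1$ circuits at every accuracy. Theorem~\ref{thm:clip} uses $(2^n+1)2^{O(k^2)}$ circuits, which is $O(2^n)$ for fixed $B/\epsilon^2$. The pair protocol uses order $4^n$ settings, and the Clifford group has $2^{\Theta(n^2)}$ elements. The lower bounds of Refs.~\cite{ycz,yangzhu} assume an unbiased reconstruction that is independent of the observable, so they do not apply here.

\item Circuit structure. With the standard MUBs, Theorem~\ref{thm:one} keeps the $H$, $S$ and $CZ$ layers of Ref.~\cite{wangwu}, now on $n+1$ qubits. The ancilla may be mixed, provided that its state is known. Even the stabilizer mixture $(|0\rangle\langle0|+|+\rangle\langle+|)/2$ has tilt $1/2$. Theorem~\ref{thm:clip} adds $O(k^2)$ elementary gates on $k$ fixed qubits.
\end{itemize}

\paragraph{Post-processing}

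For stabilizer MUBs, $C^\dagger|e\rangle$ is a stabilizer state. Equation~\eqref{eq:clip} therefore needs the same kind of overlap as a Clifford snapshot, together with $\tr O$ and $\|O_0\|_2$. In particular, it takes polynomial time for fidelities with stabilizer states. The one-ancilla estimator is more expensive in general. Problem~\eqref{eq:sdp} has $2D(D+1)$ real unknowns and is solved once for each observable and accuracy. Theorem~\ref{thm:one} bounds the number of samples and makes no claim of polynomial running time.

\section{Conclusion}

The exponential sample cost of uniform MUBs shadows disappears after a modification whose size is independent of $n$. One ancilla qubit of nonzero tilt suffices for all states and all observables of bounded Hilbert--Schmidt norm, including those that are neither AMA nor MUBs-sparse. A random Clifford gate on $\log_2(B/\epsilon^2)+O(1)$ qubits restores the Clifford rate. Both arguments use only the second moment of the global measurement.

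Three questions remain. First, do stabilizer MUBs with one ancilla attain the rate $B/\epsilon^2$? By Theorem~\ref{thm:lower}, a proof would need more than the 2-design property. Second, for which observables can a solution of Eq.~\eqref{eq:sdp} be evaluated in polynomial time? Third, we have not decided whether biased sampling alone, with no ancilla and no extra gate, gives polynomial sample complexity at fixed accuracy.

\onecolumngrid
\appendix

\section{Computation details of the reconstruction}\label{app:rec}

We show that Eq.~\eqref{eq:sdp} has a solution. Assume $b>0$, since otherwise $f=0$ works. Let $\mathcal C$ be the set of functions that satisfy the last two constraints. It is convex, closed and bounded in $L^2$, and hence weakly compact. Therefore
\begin{equation}
\mathcal S=\{\Phi(f)+G:\ f\in\mathcal C,\ G=G^\dagger,\ \|G\|_\infty\le\eta b\}
\end{equation}
is a compact convex set of Hermitian operators. Suppose that $O_0\notin\mathcal S$. By separation, there is a nonzero Hermitian $A$ such that
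\begin{equation}\label{eq:sep}
b\|A\|_2\ \ge\ \tr(O_0A)\ >\ \E[f\cdot v_A]+\eta b\|A\|_1\qquad\text{for all }f\in\mathcal C .
\end{equation}
The choice $f=0$ gives $\|A\|_1<\|A\|_2/\eta$.

Let $u=\min\{|v_A|,2\|A\|_1\}$ and $J=\E[u|v_A|]$. Proposition~\ref{prop:key} gives $J\ge\kappa\|A\|_2^2$. Define
\begin{equation}
f=\frac{b\|A\|_2}{J}\,u\,\frac{v_A}{|v_A|},
\end{equation}
with $f=0$ where $v_A=0$. Since $u\le2\|A\|_1$ and $\E u^2\le J$,
\begin{equation}
|f|\le\frac{2b\|A\|_1}{\kappa\|A\|_2}\le\frac{2b}{\kappa\eta},\qquad
\E|f|^2\le\frac{b^2\|A\|_2^2}{J}\le\frac{b^2}{\kappa}.
\end{equation}
Thus $f\in\mathcal C$. But $\E[f\cdot v_A]=b\|A\|_2$, which contradicts Eq.~\eqref{eq:sep}. Hence $O_0\in\mathcal S$.

\section{Computation details of the bias and variance}\label{app:var}

Throughout this appendix, $b=\|O_0\|_2>0$ and $\hat o_0=\hat o-\tr(O)/d$.

\paragraph{One ancilla qubit}

The signs $\alpha,\beta$ are independent and uniform, and $gZg=\alpha\beta Z$. For Hermitian $A$ we therefore have
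\begin{equation}\label{eq:expand}
s_{A\otimes g\tau g}=\tfrac12\big(s_{A\otimes I}+\alpha\theta_1s_{A\otimes X}+\beta\theta_2s_{A\otimes Y}+\alpha\beta\theta_3s_{A\otimes Z}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $A=\sigma$ in Eq.~\eqref{eq:expand} and average over the signs. This gives
\begin{equation}
\E_\sigma\hat o_0=\E[\hat o_0\,p]=\E[f\cdot v_\sigma]=\tr[\Phi(f)\sigma].
\end{equation}
The first constraint in Eq.~\eqref{eq:sdp} now yields the bound on the bias.

Next, $|\hat o_0|\le2\sqrt2\,|f|/\theta$. The average of $p$ over $g$ is $\bar p=s_{\sigma\otimes I/2}$, and Eq.~\eqref{eq:meanvar} gives $\E(\bar p-1)^2\le\kappa/2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E[|f|^2\bar p]\le\E|f|^2+\sup|f|\,\sqrt{\E|f|^2}\,\sqrt{\kappa/2}\le\frac{b^2}{\kappa}\Big(1+\frac{\sqrt2}{\eta}\Big).
\end{equation}
Since $\kappa\ge4/5$ and $\eta\le1$, it follows that
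\begin{equation}
\E_\sigma\hat o_0^2\le\frac{8}{\theta^2}\E[|f|^2\bar p]\le\frac{25b^2}{\theta^2\eta},\qquad
|\hat o_0|\le\frac{8b}{\theta\eta}.
\end{equation}
This proves Eq.~\eqref{eq:thm1}.

For Eq.~\eqref{eq:N1}, take $\eta=\epsilon/(2\sqrt B)$, so that the bias is at most $\epsilon/2$. The variance is at most $V=50B^{3/2}/(\theta^2\epsilon)$, and $|\hat o-\E_\sigma\hat o|\le R=32B/(\theta\epsilon)$. By Bernstein's inequality, the sample mean deviates from $\E_\sigma\hat o$ by more than $\epsilon/2$ with probability at most
\begin{equation}
2\exp\Big(-\frac{N\epsilon^2}{8(V+R\epsilon/6)}\Big)\le2\exp\Big(-\frac{N\theta^2\epsilon^3}{448B^{3/2}}\Big).
\end{equation}
Here we used $\epsilon\le\sqrt B$ and $\theta\le1$. A union bound over the $M$ observables completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Let $A=\sigma-\sigma'$ and fix $e$. Multiplying Eq.~\eqref{eq:expand} by $\alpha$ or by $\beta$ and averaging over $g$ shows that
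\begin{equation}
\E_g|s_{A\otimes g\tau g}|\ge\tfrac12\max\{|\theta_1s_{A\otimes X}|,|\theta_2s_{A\otimes Y}|\}\ge\frac{\theta}{2\sqrt2}|v_A| .
\end{equation}
Proposition~\ref{prop:key} gives $\E|v_A|\ge\kappa\|A\|_2^2/(2\|A\|_1)$. The total variation distance is $\frac12\E|s_{A\otimes g\tau g}|$, and $\kappa/(8\sqrt2)\ge1/15$. For two pure states, $\|A\|_2^2=\|A\|_1^2/2$.
\end{proof}

\paragraph{A Clifford gate on $k$ qubits}

We use the fact that the multiqubit Clifford group is a unitary 3-design \cite{webb,zhu}. That is, for $t\le3$, a polynomial homogeneous of degree $t$ in the entries of $C$ and of degree $t$ in their conjugates has the same Clifford average and Haar average.

\begin{proposition}\label{prop:moments}
Let $K=2^k\ge4$. Fix an $n$-qubit vector $e$, a Hermitian operator $A$ and a positive operator $\rho$. Put $a(C)=\langle e|CAC^\dagger|e\rangle$ and $p(C)=\langle e|C\rho C^\dagger|e\rangle$, where $C$ is a random Clifford gate on the first $k$ qubits. Then
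\begin{equation}\label{eq:moments}
\E_C\,p^2\le\tfrac83(\E_C\,p)^2,\qquad \E_C[a^2p]\le7\,\E_C[a^2]\,\E_C\,p .
\end{equation}
\end{proposition}

\begin{proof}
We may take $C$ Haar distributed on $U(K)$. Write $\|\cdot\|$ for the $L^2$ norm on this group. A spectral decomposition of $\rho$ gives $p=\sum_i|\ell_i|^2$, where each $\ell_i$ is linear in the entries of $C$.

For an irreducible unitary representation $\pi$, Schur orthogonality shows that $F=\tr[W\pi(C)]$ has $\|F\|^2=\|W\|_2^2/\dim\pi$. Let $F'=\tr[W'\pi'(C)]$ be a second such function. Suppose that $\pi\otimes\pi'$ is a sum of inequivalent irreducible representations $\pi_j$, with projectors $\Pi_j$. Then $FF'$ has orthogonal components of squared norms $\|\Pi_j(W\otimes W')\Pi_j\|_2^2/\dim\pi_j$. The components with $\dim\pi_j\ge m$ therefore have total squared norm at most
\begin{equation}\label{eq:schur}
\frac{\dim\pi\,\dim\pi'}{m}\,\|F\|^2\|F'\|^2 .
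\end{equation}

The tensor square of the defining representation has two components, of dimensions $K(K\pm1)/2$. So any two linear functions satisfy
\begin{equation}\label{eq:ll}
\|\ell\ell'\|^2\le\frac{2K}{K-1}\|\ell\|^2\|\ell'\|^2\le\frac83\|\ell\|^2\|\ell'\|^2 .
\end{equation}
Summing over the pairs $\ell_i,\ell_j$ proves the first inequality.

Write $a=\bar a+a_0$ with $\bar a=\E_C\,a$. The function $a_0$ belongs to the adjoint representation, of dimension $K^2-1$. The tensor product of this representation with the defining one has three components. Their highest weights are $(2,0,\dots,0,-1)$, $(1,1,0,\dots,0,-1)$ and $(1,0,\dots,0)$, and their dimensions are
\begin{equation}
\tfrac12K(K-1)(K+2),\qquad \tfrac12K(K+1)(K-2),\qquad K .
\end{equation}
Let $\ell$ be linear. By Eq.~\eqref{eq:schur}, the first two components of $a_0\ell$ have total squared norm at most $\frac{2(K-1)}{K-2}\|a_0\|^2\|\ell\|^2\le3\|a_0\|^2\|\ell\|^2$. The third component is a linear function $\ell'$, and Eq.~\eqref{eq:ll} gives
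\begin{equation}
\|\ell'\|^2=\E_C[a_0\ell\,\overline{\ell'}]\le\|a_0\|\,\|\ell\ell'\|\le\sqrt{8/3}\,\|a_0\|\,\|\ell\|\,\|\ell'\| .
\end{equation}
Hence $\|a_0\ell\|^2\le\frac{17}{3}\|a_0\|^2\|\ell\|^2$, and
\begin{equation}
\|a\ell\|^2\le\big(|\bar a|+\sqrt{17/3}\,\|a_0\|\big)^2\|\ell\|^2\le\tfrac{20}{3}\|a\|^2\|\ell\|^2 .
\end{equation}
Summing over $\ell=\ell_i$ proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
The snapshot $(C,e)$ has density $p=s_{C\sigma C^\dagger}(e)$, and $o=s_{CO_0C^\dagger}(e)/\kappa$. Equation~\eqref{eq:design} gives
\begin{equation}
\E[op]=\tr(O_0\sigma),\qquad \E\,o^2=b^2/\kappa .
\end{equation}
Let $\sigma'$ be the reduced state of the last $n-k$ qubits. Then $\bar p=\E_C\,p=s_{(I/K)\otimes\sigma'}$, so $\E(\bar p-1)^2\le\kappa/K$.

Let $\mathcal H$ be the set of outcomes $e$ with $\bar p(e)>2$. It does not depend on $C$. On $\mathcal H$ we have $\bar p\le2(\bar p-1)$. Applying Proposition~\ref{prop:moments} for each fixed $e$, we obtain
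\begin{equation}\label{eq:split}
\E[p^2\mathbf 1_{\mathcal H}]\le\frac{32\kappa}{3K},\qquad
\E[o^2p\,\mathbf 1_{\mathcal H^c}]\le\frac{14b^2}{\kappa}\le17.5\,b^2 .
\end{equation}
The first bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:heavy}
\E[|o|p\,\mathbf 1_{\mathcal H}]\le b\sqrt{\frac{32}{3K}}\le\frac{3.3\,b}{\sqrt K}.
\end{equation}

The clipping error $|o-\hat o_0|=\max\{|o|-L,0\}$ is at most $|o|$ and also at most $o^2/(4L)$. Likewise, $\hat o_0^2$ is at most $L|o|$ and also at most $o^2$. In each case we use the first bound on $\mathcal H$ and the second on $\mathcal H^c$. With $L=\sqrt K\,b$, Eqs.~\eqref{eq:split} and \eqref{eq:heavy} give
\begin{equation}
|\E_\sigma\hat o_0-\tr(O_0\sigma)|\le\frac{3.3\,b}{\sqrt K}+\frac{17.5\,b^2}{4L}\le\frac{8b}{\sqrt K},\qquad
\E_\sigma\hat o_0^2\le\frac{3.3\,bL}{\sqrt K}+17.5\,b^2\le21b^2 .
\end{equation}

If $K\ge256B/\epsilon^2$, the bias is at most $\epsilon/2$. By Chebyshev's inequality, a mean of $\lceil336B/\epsilon^2\rceil$ values is within $\epsilon/2$ of $\E_\sigma\hat o$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(M/\delta)\rceil$ such means fails with probability at most $\delta/M$. A union bound completes the proof.
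\end{proof}

\section{Computation details of the lower bound}\label{app:lower}

Here we prove Theorem~\ref{thm:lower}. The choice of $n$ gives $d\le B/(4\epsilon^2)<D$ and $D\ge64$, where $D=2d$.

\paragraph{The design}

Write $d=2r+2$. Split $\mathbb C^d$ into orthogonal subspaces of dimensions $r,r,2$, with projectors $P_1,P_2,P_3$. For a unit vector $e\in\mathbb C^d\otimes\mathbb C^2$, let
\begin{equation}
x_i=\langle e|P_i\otimes I|e\rangle,\qquad y=x_1-x_2,\qquad \vec m_i=\langle e|P_i\otimes(X,Y,Z)|e\rangle .
\end{equation}
Let $G$ be the group that acts independently on the three blocks, by $U(r)\otimes U(2)$ on each of the first two and by $U(4)$ on the third.

The $G$-invariant polynomials of bidegree $(2,2)$ in $e$ are spanned by the products $x_ix_j$ together with $|\vec m_1|^2$ and $|\vec m_2|^2$. Indeed, invariance under phases balances the degree in each block. Each block is irreducible, so it has one invariant of bidegree $(1,1)$. Its symmetric square has two inequivalent irreducible components for the first two blocks, and one for the third. A $G$-invariant distribution is therefore a 2-design once these invariants have their Haar averages. Since $x_1+x_2+x_3=1$, Eq.~\eqref{eq:design} reduces this requirement to
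\begin{equation}\label{eq:match}
\begin{gathered}
\E x_3=\frac4D,\qquad \E\Big(x_3-\frac4D\Big)^2=\zeta^2:=\frac{4(D-4)}{D^2(D+1)},\qquad \E y=\E[yx_3]=0,\\
\E y^2=\frac{4r}{D(D+1)},\qquad \E|\vec m_1|^2=\E|\vec m_2|^2=\frac{6r}{D(D+1)} .
\end{gathered}
\end{equation}
Note that $1.9/D\le\zeta\le2/D$.

Let $\mathcal R$ be an event of probability $q=32/D\le1/2$. Outside $\mathcal R$, set
\begin{equation}
x_3=\frac4D-\zeta\sqrt{\frac{q}{1-q}},\qquad y=0,\qquad \vec m_1=\vec m_2=0 .
\end{equation}
On $\mathcal R$, set
\begin{equation}
x_3=\frac4D+\zeta\sqrt{\frac{1-q}{q}},\qquad y=\pm\sqrt{\frac{4r}{qD(D+1)}},\qquad |\vec m_1|=|\vec m_2|=\sqrt{\frac{6r}{qD(D+1)}},
\end{equation}
with a uniformly random sign. These choices satisfy Eq.~\eqref{eq:match}.

Outside $\mathcal R$ we have $2/D\le x_3\le4/D$. On $\mathcal R$ we have
\begin{equation}\label{eq:ranges}
\frac{1}{5\sqrt D}\le x_3\le\frac18,\qquad |y|<0.18,\qquad |\vec m_i|<0.22<\frac13<x_i\quad(i=1,2).
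\end{equation}
In both cases a vector with the prescribed values exists. Its $i$th block, for $i=1,2$, has squared Schmidt coefficients $(x_i\pm|\vec m_i|)/2$. Applying an independent Haar-random element of $G$ to this vector gives the required 2-design.

\paragraph{Two states}

For $i=1,2$, let $\sigma_i=P_3/4+P_i/(2r)$. Take $O$ proportional to $\sigma_1-\sigma_2$, with $\tr(O^2)=B$. Its two expectation values differ by $\sqrt{B/(2r)}>\sqrt{B/d}\ge2\epsilon$. A successful procedure thus distinguishes $\sigma_1$ from $\sigma_2$ with probability at least $2/3$.

For an ancilla $\tau$ with Bloch vector $\vec t$, the two outcome densities are
\begin{equation}
p_i=\frac D4\,x_3\,\xi+\frac{D}{4r}\big(x_i+\vec t\cdot\vec m_i\big),\qquad \xi=\frac{\langle e|P_3\otimes\tau|e\rangle}{x_3}.
\end{equation}
The direction of the third block is uniform in $\mathbb C^4$ and independent of $\mathcal R$. For pure $\tau$, the variable $\xi$ has density $6\xi(1-\xi)$ on $[0,1]$, so $\E\,\xi^{-1}=3$. By convexity, $\E\,\xi^{-1}\le3$ for every $\tau$.

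Outside $\mathcal R$ the densities agree. On $\mathcal R$, Eq.~\eqref{eq:ranges} and $D/(4r)\le16/15$ give $|p_1-p_2|\le1$ and $p_2\ge\sqrt D\,\xi/20$. The relative entropy of one round is therefore at most
\begin{equation}
\E\,\frac{(p_1-p_2)^2}{p_2}\le\frac{32}{D}\cdot\frac{60}{\sqrt D}=\frac{1920}{D^{3/2}} .
\end{equation}
This bound is uniform in $\tau$. By the chain rule, $N$ adaptive rounds have relative entropy at most $1920N/D^{3/2}$. Success requires total variation distance at least $1/3$, and hence relative entropy at least $2/9$ by Pinsker's inequality. We conclude that
\begin{equation}
N\ge\frac{D^{3/2}}{8640}\ge10^{-5}\,\frac{B^{3/2}}{\epsilon^3}.
\end{equation}

\end{document}
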